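\documentclass[preprint,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\seq}{\subseteq}
\newcommand{\sneq}{\subsetneq}
\newcommand{\naf}{{\mathord{\sim}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\Hd}{\mathrm H}
\newcommand{\Bd}{\mathrm B}
\newcommand{\Fm}{\mathrm F}
\newcommand{\M}{\mathrm M}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\ASF}{\mathrm{AS}_\Phi}
\newcommand{\st}[1]{\langle #1\rangle}
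\newcommand{\midbin}{\binom{n}{\lfloor n/2\rfloor}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lfp}{lfp}

\begin{document}

\begin{frontmatter}

\title{Completing the Fixed Point Semantics for Stream Reasoning with Redundant Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stream logic programs have a declarative semantics, given by FLP-style answer streams, and an operational one, given by Anti\'c's extension of the Fitting operator. The latter is sound with respect to the former, but it misses some answer streams. We show that all of them can be recovered without changing the operator or the alphabet. Every program with $n$ rules extends to a strongly equivalent program with at most $2^n-1$ rules whose fixed point semantics yields {\em exactly} the answer streams of the original program, on every finite or infinite data stream. The number of rules is optimal up to a factor $O(\sqrt n)$: in the worst case, any translation without auxiliary atoms that is correct for all data streams needs $\midbin$ rules. For programs without temporal operators this lower bound is asymptotically exact. An exponential blow-up occurs even for programs of size polynomial in $n$. With auxiliary atoms, on the other hand, linear size suffices, provided that the data stream is nonempty at the time of evaluation.
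\end{abstract}

\end{frontmatter}

\section{Introduction}

{\em Stream reasoning} is concerned with drawing conclusions from data that arrives over time \citep{Valle09}. The framework LARS of \citet{Beck18} approaches this task by means of answer set programming \citep{Gelfond91}. Its rules may contain windows and temporal modalities, and its {\em answer streams} are minimal models of FLP reducts \citep{Faber11}.

Minimality does not say how a model is to be derived. For programs with aggregates and other complex rule bodies, \citet{Pelov07}, \citet{SonPontelli07}, and \citet{Son07} defined answer sets as least fixed points, which is now known as the PSP semantics, and \citet{Shen14} extended this approach to arbitrary formulas. All answer sets obtained in this way are FLP answer sets. The converse holds for atomic heads and convex bodies \citep{Liu10,Alviano13}, but not in general.

\citet{Antic20} brought this line of work to stream reasoning. He introduced a variant of LARS with dynamic time intervals, extended the operator $\Phi$ of \citet{Fitting02} to it, and proved as his main result (Theorem 4.7 there) that
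\[
\ASF(\cP,\mb D)\seq\AS(\cP,\mb D)
\]
for every program $\cP$ and data stream $\mb D$. Here $\AS$ denotes the answer streams and $\ASF$ the models constructed by $\Phi$. Unfortunately, the inclusion can be strict for a program with just two rules, so the operator cannot serve as a way of obtaining all answer streams. This is in contrast to DatalogMTL, whose stable models have an exact fixed point characterization \citep{Pollaci26}.

In this paper we extend the inclusion to an equality and determine its price. From a program $\cP$ with $n$ rules we build, purely syntactically, its {\em Peirce closure} $\cP^*\supseteq\cP$. It has the same atoms and at most $2^n-1$ rules, and the added rules are redundant under the FLP semantics in every context. Our Main Theorem \ref{thm:main} states that
\[
\ASF(\cP,\mb D)\seq\ASF(\cP^*,\mb D)=\AS(\cP,\mb D)
\]
for every $\mb D$, with no convexity or finiteness assumption. The harder part of the paper shows that little can be saved. For some $\cP$, {\em every} program $\cQ$ with $\ASF(\cQ,\mb D)=\AS(\cP,\mb D)$ for all $\mb D$ has at least $\midbin$ rules, however large its heads and bodies are. For some $\cP$ of size polynomial in $n$, it still has $\Omega(2^n/n^{17})$ rules. For programs without temporal operators we prove a matching upper bound of $\midbin+O(1.9^n)$.

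The closest earlier results on translations concern propositional programs. \citet{Eiter04} showed that disjunction can always be eliminated while preserving the answer sets under all additions of facts. Such model-based constructions work over finitely many ground atoms, whereas a stream program must handle all time points with finitely many rules. \citet{Alviano14} compile bodies in disjunctive normal form under the FLP semantics into disjunctive programs with fresh atoms. \citet{Alviano13} showed that the FLP semantics has no compact simulation in the PSP semantics by bodies with boundedly many atoms, unless the polynomial hierarchy collapses. With unrestricted bodies, reasoning under the two semantics has the same complexity, so that argument does not apply. Our lower bounds are unconditional and allow arbitrary bodies. They do exclude auxiliary atoms, and Theorem \ref{thm:aux} shows that they have to.

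We proceed as follows. Section \ref{sec:programs} recalls stream logic programs. Section \ref{sec:operators} derives a criterion for a model to be constructed by the Fitting operator. Section \ref{sec:complete} contains the Main Theorem and its variants, including one for arbitrary heads and windows. Section \ref{sec:lower} proves the lower bounds.

\section{Stream Logic Programs}\label{sec:programs}

The definitions in this section follow \citet{Antic20}. We write $[n]=\{1,\ldots,n\}$, and $[x,y]=\{z\mid x\leq z\leq y\}$ in any poset. By the Knaster-Tarski theorem, a monotone operator $f$ on a complete lattice has a least fixed point $\lfp f$, which is also its least {\em prefixed point}, that is, the least $x$ with $f(x)\leq x$.

\subsection{Streams and Windows}

Let $\Sigma$ be a finite set of atoms containing $\top$. A {\em stream} is a sequence $\mb I=I_1I_2\ldots$ of subsets of $\Sigma$. We identify it with the set $\{(a,s)\mid a\in I_s\}$, and we write $A_s$ for the stream having the set $A$ at time point $s$ and nothing elsewhere. The {\em support} $\supp\mb I$ is the least, possibly unbounded, interval containing all $s$ with $I_s\neq\emptyset$. For an interval $W$, let $\mb I|_W=\{(a,s)\in\mb I\mid s\in W\}$. For $\ell,r\in\mathbb N\cup\{\infty\}$, the {\em window} $\mb I[\ell,r;s]$ is $\mb I|_{[s-\ell,s+r]}$.

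\subsection{Syntax}

{\em Formulas} are built from atoms using $\neg,\land,\lor,\rightarrow$ and the unary {\em temporal operators} $\Diamond$, $\Box$, $@_s$, and $\boxplus_{[\ell,r]}$. A formula is {\em normal} if it contains none of $\neg,\lor,\rightarrow,\Diamond$. A {\em program} is a finite nonempty set of rules $\rho$ of the form
\[
\alpha\leftarrow\beta_1,\ldots,\beta_j,\naf\beta_{j+1},\ldots,\naf\beta_k,
\]
where the {\em head} $\Hd(\rho)=\alpha$ is normal. The {\em body} is $\Bd(\rho)=\beta_1\land\ldots\land\beta_j\land\neg\beta_{j+1}\land\ldots\land\neg\beta_k$. For a set $R$ of rules we put
\[
\Hd(R)=\bigwedge_{\rho\in R}\Hd(\rho),\qquad
\Bd(R)=\bigwedge_{\rho\in R}\Bd(\rho),\qquad
\Fm(R)=\bigwedge_{\rho\in R}(\Bd(\rho)\rightarrow\Hd(\rho)),
\]
the empty conjunction being $\top$. Anti\'c additionally requires heads to be satisfiable. We do not need this, and our constructions can respect it (cf.\ Remark \ref{rem:main}).

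\subsection{Semantics}

\begin{quote}
From now on, $t\geq1$ is the time point of evaluation, $\mb D$ is a {\em data stream}, and $B\seq\Sigma$ is the {\em background data}, which we assume to contain $\top$.
\end{quote}
We let $\mb I,s\models a$ if $a\in I_s\cup B$, read the Boolean connectives classically, and define:\footnote{In the running example of \citet{Antic20}, a box inside a window $W$ ranges over $W\cap\supp\mb I$, whereas his definition gives $\supp(\mb I|_W)$. We follow the definition.}
\begin{enumerate}
\item $\mb I,s\models\Diamond\alpha$ (resp., $\Box\alpha$) if $\mb I,s'\models\alpha$ for some (resp., all) $s'\in\supp\mb I$;
\item $\mb I,s\models @_{s'}\alpha$ if $\mb I,s'\models\alpha$;
\item $\mb I,s\models\boxplus_{[\ell,r]}\alpha$ if $\mb I[\ell,r;s],s\models\alpha$.
\end{enumerate}
We abbreviate $\mb I,t\models\alpha$ by $\mb I\models\alpha$. A {\em model} of a set $R$ of rules (for $\mb D$) is a stream $\mb I\supseteq\mb D$ with $\mb I\models\Fm(R)$. The {\em reduct} of $\cP$ is $\cP^{\mb I}=\{\rho\in\cP\mid\mb I\models\Bd(\rho)\}$.

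\begin{definition}
A stream $\mb I$ is an {\em answer stream} of $\cP$ for $\mb D$ if it is a minimal model of $\cP^{\mb I}$. The set of these streams is $\AS(\cP,\mb D)$.
\end{definition}

Every answer stream of $\cP$ is a model of $\cP$. We call $\cP$ and $\cQ$ {\em strongly equivalent} if $\AS(\cP\cup\mathcal C,\mb D)=\AS(\cQ\cup\mathcal C,\mb D)$ for all $\mb D$ and all finite sets $\mathcal C$ of rules.

\begin{example}[\citealp{Antic20}]\label{exa:running}
Let $\cE$ consist of the rules $a\leftarrow\Box b$ and $b\leftarrow\Box a$, and let $\mb D=\emptyset$ and $B=\{\top\}$. The reduct for the model $\{a,b\}_t$ is $\cE$ itself, and each of $\emptyset$, $\{a\}_t$, $\{b\}_t$ violates one of its rules. So $\{a,b\}_t$ is an answer stream.
\end{example}

\section{Fixed Point Operators}\label{sec:operators}

In this section, we recall Anti\'c's operators and reduce his fixed point semantics to a criterion that mentions only entailment.

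\subsection{The Model Operator}

The {\em partial model operator} is defined on normal formulas by $\M_{\mb K,s}(a)=\{a\}_s$ for $a\notin B$, by $\M_{\mb K,s}(a)=\emptyset$ for $a\in B$, and by
\begin{align*}
\M_{\mb K,s}(\alpha\land\beta)&=\M_{\mb K,s}(\alpha)\cup\M_{\mb K,s}(\beta),&
\M_{\mb K,s}(@_{s'}\alpha)&=\M_{\mb K,s'}(\alpha),\\
\M_{\mb K,s}(\Box\alpha)&=\textstyle\bigcup_{s'\in\supp\mb K}\M_{\mb K,s'}(\alpha),&
\M_{\mb K,s}(\boxplus_{[\ell,r]}\alpha)&=\M_{\mb K[\ell,r;s],s}(\alpha).
\end{align*}
We write $\M_{\mb K}$ for $\M_{\mb K,t}$. The {\em model operator} is $\MM_{\mb K}(\alpha)=\M_{\M_{\mb K}(\alpha)}(\alpha)$.

Completeness depends on the inclusion $\M_{\mb K}(\alpha)\seq\MM_{\mb K}(\alpha)$. It is stated for all satisfiable $\alpha$ in \citet[Proposition 3.5]{Antic20}, but it needs a stronger hypothesis. For $t=1$, the formula $\alpha=\boxplus_{[0,0]}\Box @_2a$ holds in the empty stream, yet $\mb K=\{b\}_1$ gives $\M_{\mb K}(\alpha)=\{a\}_2$ and $\MM_{\mb K}(\alpha)=\emptyset$. We therefore prove the properties that we use.

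\begin{lemma}\label{lem:M}
Let $\alpha$ be normal.
\begin{enumerate}
\item[(a)] $\M_{\mb K}(\alpha)$ is monotone in $\mb K$ and depends only on $\{s\mid K_s\neq\emptyset\}$.
\item[(b)] If $\mb K\models\alpha$, then $\MM_{\mb K}(\alpha)\seq\M_{\mb K}(\alpha)\seq\mb K$.
\item[(c)] If $\mb K\seq\mb I$, $\mb I\models\alpha$, and $\M_{\mb K}(\alpha)\seq\mb K$, then $\mb K\models\alpha$.
\item[(d)] If $\mb K\seq\mb I$ and $\mb I\models\alpha$, then $\M_{\mb K}(\alpha)\seq\MM_{\mb K}(\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Distributing $\Box$, $@_s$, and $\boxplus_{[\ell,r]}$ over $\land$ changes neither entailment nor $\M$. A conjunct ending in a background atom is always true and contributes nothing to $\M$. So it suffices to treat $\alpha=o_1\ldots o_ka$ with unary operators $o_i$ and $a\notin B$; the assertions about $\MM$ carry over to conjunctions by (a).

A {\em $\mb K$-run} is a sequence $(s_0,W_0),\ldots,(s_k,W_k)$ in which $s_0=t$, $W_0$ is the set of all time points, and
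\begin{itemize}
\item if $o_i=@_s$, then $s_i=s$ and $W_i=W_{i-1}$;
\item if $o_i=\Box$, then $s_i\in\supp(\mb K|_{W_{i-1}})$ and $W_i=W_{i-1}$;
\item if $o_i=\boxplus_{[\ell,r]}$, then $s_i=s_{i-1}$ and $W_i=W_{i-1}\cap[s_i-\ell,s_i+r]$.
\end{itemize}
Unfolding the definitions, $\M_{\mb K}(\alpha)$ consists of the pairs $(a,s_k)$ of all $\mb K$-runs, and $\mb K\models\alpha$ holds if, and only if, every $\mb K$-run has $(a,s_k)\in\mb K$ and $s_k\in W_k$. Moreover, for $\mb K\seq\mb I$ every $\mb K$-run is an $\mb I$-run. This gives (a), (b), and (c).

For (d), we may assume that $\alpha$ contains $\Box$, since otherwise $\M_{\mb K}(\alpha)$ does not depend on $\mb K$. Put $\mb L=\M_{\mb K}(\alpha)$ and fix a $\mb K$-run. We have to find an $\mb L$-run ending at $s_k$. Let $o_p$ be the last operator that is not a window, so that $s_p=s_k$. Let $V=\supp(\mb K|_{W_p})$ if $o_p=\Box$, and $V=\{s_p\}$ otherwise. In both cases $V$ is an interval containing $s_p$, and $(a,v)\in\mb L$ for all $v\in V$. Also $V\seq W_p$: in the first case because $W_p$ is an interval, and in the second because $\mb I\models\alpha$ gives $s_k\in W_k$. Hence $V\seq W_i$ for all $i\leq p$.

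Let $\nu(s)$ be the point of $V$ nearest to $s$. We build an $\mb L$-run $(s'_i,W'_i)$ by choosing $s'_i=\nu(s_i)$ at every box, and we show inductively that
\[
s'_i\in\{s_i,\nu(s_i)\}\quad\text{and}\quad V\seq W'_i\qquad(0\leq i\leq p).
\]
At a box the choice is legal, since $\nu(s_i)\in V\seq W'_{i-1}$ and $\mb L$ is nonempty at $\nu(s_i)$. The case $@_s$ is immediate. At a window, every $v\in V$ satisfies $-\ell\leq v-s_i\leq r$. As $\nu(s_i)$ lies between $s_i$ and $v$, also $-\ell\leq v-\nu(s_i)\leq r$, and so $V\seq W'_i$. Finally, $\nu(s_p)=s_p$ yields $s'_k=s'_p=s_p=s_k$.
\end{proof}

\subsection{The Fitting Operator}

For $\mb K\seq\mb I$, write $(\mb K,\mb I)\models\beta$ if $\mb J\models\beta$ for all $\mb J\in[\mb K,\mb I]$. The {\em Fitting operator} is
\[
\Phi_{\cP,\mb D}(\mb K,\mb I)=\mb D\cup\MM_{\mb K}\bigl(\Hd(\{\rho\in\cP\mid(\mb K,\mb I)\models\Bd(\rho)\})\bigr).
\]
If $\mb I$ is a model of $\cP$, then $\Phi_{\cP,\mb D}(\,.\,,\mb I)$ is a monotone operator on $[\emptyset,\mb I]$ by Lemma \ref{lem:M}(a,b).

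\begin{definition}[\citealp{Antic20}]
A model $\mb I$ of $\cP$ for $\mb D$ is a {\em $\Phi$-answer stream} if $\mb I=\lfp\Phi_{\cP,\mb D}(\,.\,,\mb I)$. The set of these streams is $\ASF(\cP,\mb D)$.
\end{definition}

We say that a rule $\rho$ {\em advances} $\mb K$ towards $\mb I$ if $(\mb K,\mb I)\models\Bd(\rho)$ and $\mb K\not\models\Hd(\rho)$. This notion does not depend on $\mb D$. The following criterion is in the spirit of unfounded sets \citep{vanGelder91}.

\begin{proposition}\label{prop:criterion}
A model $\mb I$ of $\cP$ for $\mb D$ belongs to $\ASF(\cP,\mb D)$ if, and only if, every $\mb K$ with $\mb D\seq\mb K\sneq\mb I$ is advanced towards $\mb I$ by some rule of $\cP$.
\end{proposition}
\begin{proof}
Let $\mb K\seq\mb I$ and $\alpha=\Hd(\{\rho\in\cP\mid(\mb K,\mb I)\models\Bd(\rho)\})$. Since $\mb I$ is a model, $\mb I\models\alpha$. By Lemma \ref{lem:M}(b--d), $\MM_{\mb K}(\alpha)\seq\mb K$ is equivalent to $\mb K\models\alpha$. So $\mb K$ is a prefixed point of $\Phi_{\cP,\mb D}(\,.\,,\mb I)$ exactly if $\mb D\seq\mb K$ and no rule advances $\mb K$. The least fixed point is $\mb I$ exactly if there is no prefixed point $\mb K\sneq\mb I$.
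\end{proof}

\begin{example}
In Example \ref{exa:running}, $\Box b$ fails in $\{a\}_t$ and $\Box a$ fails in $\{b\}_t$. Hence no rule advances $\emptyset$ towards $\{a,b\}_t$, and this answer stream is not a $\Phi$-answer stream of $\cE$.
\end{example}

\section{Complete Fixed Point Semantics}\label{sec:complete}

\begin{definition}
A program $\cQ$ {\em captures} $\cP$ if $\ASF(\cQ,\mb D)=\AS(\cP,\mb D)$ for every data stream $\mb D$.
\end{definition}

\subsection{The Peirce Closure}

In Example \ref{exa:running}, every proper substream violates some rule, but no single body is true throughout. We therefore let sets of rules fire jointly.

\begin{definition}
For $R\seq\cP$ with $|R|\geq2$, let $\pi_R$ be the rule
\[
\Hd(R)\leftarrow\bigl(\Fm(R)\rightarrow\Bd(R)\bigr),
\]
and let $\pi_{\{\rho\}}=\rho$. The {\em Peirce closure} of $\cP$ is $\cP^*=\{\pi_R\mid\emptyset\neq R\seq\cP\}$.
\end{definition}

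By Peirce's law, $(\beta\rightarrow\alpha)\rightarrow\beta$ is equivalent to $\beta$. So $\Bd(\pi_R)$ is equivalent to $\Fm(R)\rightarrow\Bd(R)$ for singletons $R$ as well, which explains the name. We need two auxiliary lemmata.

\begin{lemma}\label{lem:redundant}
Let $\emptyset\neq R\seq\cP$.
\begin{enumerate}
\item[(a)] Every model of $R$ is a model of $\{\pi_R\}$.
\item[(b)] A model $\mb I$ of $\cP$ satisfies $\Bd(\pi_R)$ if, and only if, $R\seq\cP^{\mb I}$.
\end{enumerate}
Consequently, every $\cQ$ with $\cP\seq\cQ\seq\cP^*$ is strongly equivalent to $\cP$.
\end{lemma}
\begin{proof}
In a model of $R$, the body of $\pi_R$ has the truth value of $\Bd(R)$, and $\Bd(R)$ implies $\Hd(R)$. This proves (a) and (b). By (a), $\cP\cup\mathcal C$ and $\cQ\cup\mathcal C$ have the same models. For such a model $\mb I$, the reduct $(\cQ\cup\mathcal C)^{\mb I}$ extends $(\cP\cup\mathcal C)^{\mb I}$ only by rules $\pi_R$ with $R\seq\cP^{\mb I}$, by (b). So the two reducts have the same models, again by (a).
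\end{proof}

\begin{lemma}\label{lem:fires}
Let $\mb I\in\AS(\cP,\mb D)$ and $R=\cP^{\mb I}$. Then $(\mb D,\mb I)\models\Fm(R)\rightarrow\Bd(R)$, and $\mb I$ is the only stream in $[\mb D,\mb I]$ satisfying $\Hd(R)$.
\end{lemma}
\begin{proof}
The stream $\mb I$ satisfies $\Bd(R)$ and $\Hd(R)$. By minimality, every other stream in $[\mb D,\mb I]$ falsifies $\Fm(R)$, and hence also $\Hd(R)$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\cP$ be a program with $n$ rules. Then $\cP^*$ has at most $2^n-1$ rules and is strongly equivalent to $\cP$, and for all $\mb D$, $B$, and $t$,
\[
\ASF(\cP,\mb D)\seq\ASF(\cP^*,\mb D)=\AS(\cP,\mb D).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:redundant}, $\cP$ and $\cP^*$ are strongly equivalent and have the same models. As $\cP\seq\cP^*$, the inclusion follows from Proposition \ref{prop:criterion}.

Let $\mb I\in\ASF(\cP^*,\mb D)$ and $\mb D\seq\mb K\sneq\mb I$. A rule advancing $\mb K$ towards $\mb I$ belongs to $(\cP^*)^{\mb I}$ and is violated by $\mb K$. Hence $\mb I\in\AS(\cP^*,\mb D)=\AS(\cP,\mb D)$.

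Conversely, let $\mb I\in\AS(\cP,\mb D)$ and $\mb D\seq\mb K\sneq\mb I$. Then $R=\cP^{\mb I}$ is nonempty, as $\mb K$ is not a model of it. By Lemma \ref{lem:fires}, $\pi_R$ advances $\mb K$ towards $\mb I$. Since $\mb I$ is a model of $\cP^*$, Proposition \ref{prop:criterion} gives $\mb I\in\ASF(\cP^*,\mb D)$.
\end{proof}

\begin{example}
The closure of the program $\cE$ of Example \ref{exa:running} has one new rule,
\[
a\land b\leftarrow\bigl(((\Box b\rightarrow a)\land(\Box a\rightarrow b))\rightarrow(\Box b\land\Box a)\bigr).
\]
Its body holds in all four substreams of $\{a,b\}_t$, so $\Phi_{\cE^*,\emptyset}(\emptyset,\{a,b\}_t)=\{a,b\}_t$. Thus an answer stream which is circularly justified in $\cE$ is derived bottom-up in the strongly equivalent program $\cE^*$.
\end{example}

\begin{remark}\label{rem:main}
For a given $\mb I$, the proof uses only the rule $\pi_R$ with $R=\cP^{\mb I}$, whose size is linear in that of $\cP$. So the closure need not be generated in order to derive $\mb I$. For the same reason, Theorem \ref{thm:main} remains true if the new rules with unsatisfiable heads are deleted.
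\end{remark}

\subsection{Programs without Temporal Operators}

In the absence of temporal operators, a single rule can serve a whole chain of reducts. We use the fact that every family of subsets of an $n$-element set can be partitioned into at most $\midbin$ chains, which combines the theorems of \citet{Sperner28} and \citet{Dilworth50}.

\begin{theorem}\label{thm:chains}
Every program $\cP$ with $n$ rules and without temporal operators is captured by a program without temporal operators that has at most $\midbin+O(1.9^n)$ rules.
\end{theorem}
\begin{proof}
Heads are now conjunctions of atoms. For $R\seq\cP$, let $\mb J+R$ be the least stream that contains $\mb J$ and satisfies $\Hd(R)$. Let $\mu_R$ arise from $\Bd(R)\land\bigwedge_{\rho\in\cP\setminus R}\neg\Bd(\rho)$ by replacing the atoms of $\Hd(R)$ with $\top$. For $\mb J\supseteq\mb D$, we have $\mb J\models\mu_R$ exactly if $\cP^{\mb J+R}=R$, and in this case $\mb J+R$ is a model of $\cP$.

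Call $R\seq\cP$ {\em medium} if $n/3<|R|\leq2n/3$, and partition the medium sets into at most $\midbin$ chains. For a chain $C$ with members $R_1\sneq\ldots\sneq R_r$, let $\chi_C$ be the rule
\[
\Hd(R_1)\leftarrow\bigvee_{i=1}^r\Bigl(\mu_{R_i}\land\bigwedge_{i'<i}\neg\mu_{R_{i'}}\land\bigl(\Fm(R_i)\rightarrow\Hd(R_i)\bigr)\Bigr).
\]
Let $\cQ$ consist of $\cP$, the rules $\chi_C$, and the rules $\pi_R$ for all nonempty $R$ that are not medium. At most $2\cdot2^{n/3}(3/2)^n=O(1.9^n)$ sets are not medium, so $\cQ$ has the required size.

Suppose that a model $\mb I$ of $\cP$ satisfies the $i$-th disjunct of $\chi_C$. Then $\mb I\models\Hd(R_i)$, so $\mb I+R_i=\mb I$ and $\cP^{\mb I}=R_i$. Thus, for models $\mb I$ of $\cP$,
\begin{equation}\label{equ:chain}
\mb I\models\Bd(\chi_C)\quad\text{implies}\quad\cP^{\mb I}\in C\text{ and }\mb I\models\Hd(\chi_C).
\end{equation}
Together with Lemma \ref{lem:redundant}(a), this shows that $\cP$ and $\cQ$ have the same models. Let $\mb I$ be one of them, and put $R=\cP^{\mb I}$.

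Assume $\mb I\in\AS(\cP,\mb D)$, and let $\mb D\seq\mb K\sneq\mb I$. We find a rule advancing $\mb K$ towards $\mb I$. If $R$ is not medium, $\pi_R$ does so. Otherwise $R=R_i$ in some chain $C$. The set $T=\{\rho\in R\mid\mb K\not\models\Hd(\rho)\}$ is nonempty by Lemma \ref{lem:fires}.
\begin{itemize}
\item Let $|T|\leq n/3$. Every $\mb J\in[\mb K,\mb I]$ other than $\mb I$ violates a rule of $R$, and this rule lies in $T$ because heads are monotone. As $\mb I\models\Bd(T)$, the rule $\pi_T$ advances $\mb K$.
\item Let $|T|>n/3$. Since $|R\setminus R_1|<n/3$, the set $T$ meets $R_1$, so $\mb K\not\models\Hd(\chi_C)$. Let $\mb J\in[\mb K,\mb I]$. Minimality of $\mb I$ gives $\mb J+R=\mb I$, hence $\mb J\models\mu_R$, and it also gives $\mb J\models\Fm(R)\rightarrow\Hd(R)$. If $\mb J\models\mu_{R_{i'}}$ for some $i'<i$, then $\mb J+R_{i'}\seq\mb I$ would be a model of $\cP$ and thus equal to $\mb I$, forcing $R_{i'}=R$. So $\mb J$ satisfies the $i$-th disjunct, and $\chi_C$ advances $\mb K$.
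\end{itemize}
Hence $\mb I\in\ASF(\cQ,\mb D)$.

Conversely, assume $\mb I\in\ASF(\cQ,\mb D)$. Then $\mb I=\Phi_{\cQ,\mb D}(\mb I,\mb I)$, so $\mb I\setminus\mb D$ is finite. If $\mb I\notin\AS(\cP,\mb D)$, choose $\mb J$ maximal among the models $\mb J\sneq\mb I$ of $R$. Some rule of $\cQ$ advances $\mb J$ towards $\mb I$. By Lemma \ref{lem:redundant}(a,b) this rule is not in $\cP^*$. So it is some $\chi_C$, and $R=R_i\in C$ by \eqref{equ:chain}. Since $\mb J\not\models\Hd(R_1)$, the model $\mb J+R$ of $R$ is larger than $\mb J$, and therefore equals $\mb I$. Thus $\mb J\models\mu_{R_i}$, so the disjunct satisfied by $\mb J$ has an index $i'\leq i$. But $\mb J$ is a model of $R_{i'}\seq R$, whence $\mb J\models\Hd(R_{i'})$. This contradicts $\mb J\not\models\Hd(R_1)$.
\end{proof}

\subsection{Auxiliary Atoms}

With new atoms, the usual guess-and-check technique lets us select $R$ instead of listing all rules $\pi_R$. Take atoms $f,g,v_\rho,\bar v_\rho\notin\Sigma$, and let $\cP^+$ consist of the rules
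\[
v_\rho\leftarrow\top,\naf\bar v_\rho,\qquad\bar v_\rho\leftarrow\top,\naf v_\rho,\qquad\Hd(\rho)\leftarrow v_\rho,g\qquad(\rho\in\cP)
\]
together with
\begin{align*}
g&\leftarrow\Bigl(\bigwedge_{\rho\in\cP}\bigl(v_\rho\rightarrow(\Bd(\rho)\rightarrow\Hd(\rho))\bigr)\Bigr)\rightarrow\bigwedge_{\rho\in\cP}(v_\rho\rightarrow\Bd(\rho)),\\
f&\leftarrow\neg\Bigl(g\land\bigwedge_{\rho\in\cP}(v_\rho\leftrightarrow\Bd(\rho))\Bigr),\naf f.
\end{align*}
The size of $\cP^+$ is linear in that of $\cP$. For a stream $\mb I$ over $\Sigma$, let
\[
\mb V(\mb I)=\bigl(\{v_\rho\mid\rho\in\cP^{\mb I}\}\cup\{\bar v_\rho\mid\rho\in\cP\setminus\cP^{\mb I}\}\bigr)_t,\qquad\mb I^+=\mb I\cup\mb V(\mb I)\cup\{g\}_t.
\]

\begin{theorem}\label{thm:aux}
If $\mb D$ is a stream over $\Sigma$ with $D_t\neq\emptyset$, then
\[
\ASF(\cP^+,\mb D)=\{\mb I^+\mid\mb I\in\AS(\cP,\mb D)\}.
\]
\end{theorem}
\begin{proof}
Adding new atoms at $t$ to a stream containing $\mb D$ does not change its set of nonempty time points, so it does not affect formulas over $\Sigma$. In particular, for $\mb I\supseteq\mb D$ and $R=\cP^{\mb I}$, the body of the rule for $g$ is equivalent to $\Fm(R)\rightarrow\Bd(R)$ on the interval $[\mb D\cup\mb V(\mb I),\mb I^+]$.

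Let $\mb I\in\AS(\cP,\mb D)$. Then $\mb I^+$ is a model of $\cP^+$. Let $\mb D\seq\mb K\sneq\mb I^+$. If $\mb K$ lacks an atom of $\mb V(\mb I)$, the rule for that atom advances $\mb K$. Otherwise, if $\mb K$ lacks $g$, the rule for $g$ advances $\mb K$ by Lemma \ref{lem:fires}. In the remaining case, the same lemma gives $\rho\in R$ with $\mb K\not\models\Hd(\rho)$, and $\Hd(\rho)\leftarrow v_\rho,g$ advances $\mb K$. So $\mb I^+\in\ASF(\cP^+,\mb D)$.

Conversely, let $\mb L\in\ASF(\cP^+,\mb D)$, let $\mb I$ be its restriction to $\Sigma$, and let $R=\cP^{\mb I}$. As $\mb L=\Phi_{\cP^+,\mb D}(\mb L,\mb L)$, a new atom can occur in $\mb L$ only at $t$, and it does so exactly if the body of its rule holds in $\mb L$. Hence exactly one of $v_\rho,\bar v_\rho$ is true, and $f$ and its body are false. It follows that $\mb L=\mb I^+$ and that $\mb I$ is a model of $R$. Only the rule for $g$ can advance $\mb D\cup\mb V(\mb I)$ towards $\mb L$, so $(\mb D,\mb I)\models\Fm(R)\rightarrow\Bd(R)$. Every model $\mb J\seq\mb I$ of $R$ therefore satisfies $\Bd(R)$ and $\Hd(R)$. Then $\mb J\cup\mb V(\mb I)\cup\{g\}_t$ satisfies all heads of $(\cP^+)^{\mb L}$, so no rule advances it. Proposition \ref{prop:criterion} gives $\mb J=\mb I$.
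\end{proof}

\subsection{Arbitrary Heads and Windows}

The language of \citet{Beck18} allows arbitrary formulas as heads and arbitrary window functions. There is then no model operator, but one can collect derived heads as formulas, as \citet{Shen14} do. In this subsection only, heads are arbitrary and $\models$ is any entailment relation that is classical on the Boolean connectives. For a model $\mb I$ of $\cQ$ and $R\seq\cQ^{\mb I}$, put
\[
\Psi(R)=\{\rho\in\cQ^{\mb I}\mid(\mb D,\mb I)\models\Hd(R)\rightarrow\Bd(\rho)\}.
\]
This operator is monotone. Adapting their terminology, we call $\mb I$ a {\em well-justified} model of $\cQ$ if it is the only stream in $[\mb D,\mb I]$ satisfying $\Hd(\lfp\Psi)$.

\begin{theorem}
For arbitrary heads and windows, the answer streams of $\cP$ are exactly the well-justified models of $\cP^*$.
\end{theorem}
\begin{proof}
Lemmata \ref{lem:redundant} and \ref{lem:fires} use only Boolean reasoning and remain valid. Let $\mb I\in\AS(\cP,\mb D)$ and $R=\cP^{\mb I}$. If $R=\emptyset$, then $\mb I=\mb D$. Otherwise $\pi_R\in\Psi(\emptyset)\seq\lfp\Psi$, and $\mb I$ is the only stream in $[\mb D,\mb I]$ satisfying its head. In both cases $\mb I$ is well-justified.

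Conversely, let $\mb I$ be well-justified, and let $\mb J\seq\mb I$ be a model of $(\cP^*)^{\mb I}$. The set $\{\rho\in(\cP^*)^{\mb I}\mid\mb J\models\Hd(\rho)\}$ is a prefixed point of $\Psi$. So $\mb J\models\Hd(\lfp\Psi)$ and $\mb J=\mb I$. Hence $\mb I\in\AS(\cP^*,\mb D)=\AS(\cP,\mb D)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we show that a capturing program needs, in the worst case, as many rules as there are reducts of size $\lfloor n/2\rfloor$. The idea is as follows. Each use of a rule forces its body to be true on an interval of streams. If there are too few rules, the intervals belonging to one rule cover a further interval, on which the rule then derives a stream that is not an answer stream.

\begin{quote}
Throughout this section, $B=\{\top\}$, $n\geq2$, $h=\lfloor n/2\rfloor$, and $b=\binom nh$. The letters $S,S'$ denote $h$-element subsets of $[n]$.
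\end{quote}

\subsection{The Programs}

Given $m\geq1$, take disjoint {\em blocks} $X_1,\ldots,X_n$ of $m$ atoms each, and let $X$ be their union. Take further atoms
\[
Y=\{y_{j,u,p}\mid j\in[n],\ u\in[m],\ p\in X\}
\]
and $c$, and put $A=X\cup Y$. We describe streams by the atoms they {\em lack}: for $Z\seq A$, let
\[
\st Z=\bigl((A\setminus Z)\cup\{c\}\bigr)_t.
\]
For $W\seq Z$, the interval $[\st Z,\st W]$ consists of the streams $\st{Z'}$ with $W\seq Z'\seq Z$.

A {\em seed} is a tuple $\omega=(u,x_1,\ldots,x_n)\in[m]\times X_1\times\ldots\times X_n$, and $u$ is its {\em tag}. Its {\em patterns} are the sets
\[
\sigma_j(\omega)=\{x_1,\ldots,x_n\}\cup\{y_{j,u,x_1},\ldots,y_{j,u,x_n}\},\qquad j\in[n],
\]
and $U(\omega)$ denotes their union. A set $Z\seq A$ is {\em $j$-marked} if $Z=\sigma_j(\omega)\cup\{e\}$ for some seed $\omega$ and some $e\in A\setminus\sigma_j(\omega)$. It then has $2n+1$ elements, and it determines $j$ because $n\geq2$. We call $Z$ {\em terminal} if it consists of $n-h$ atoms from $n-h$ different blocks.

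\begin{definition}
The program $\cP_{n,m}$ consists of the rules
\[
\rho_k:\quad\bigwedge(X_k\cup Y)\leftarrow\beta_k,\qquad k\in[n],
\]
where $\beta_k$ is a Boolean formula over $A$ that is false in $\st Z$ exactly if $Z$ is terminal and meets $X_k$, or $Z$ is $j$-marked for some $j\neq k$.
\end{definition}

The formulas $\beta_k$ can be chosen of size polynomial in $n$ and $m$. Indeed, $Z$ is $j$-marked exactly if there are $e\in Z$ and $u\in[m]$ such that $Z\setminus\{e\}$ contains exactly one atom of each block, contains $y_{j,u,p}$ precisely when it contains $p$, and contains no other atom of $Y$. This is a disjunction of polynomially many conditions of polynomial size. For terminal sets we also have to count blocks, and threshold functions have formulas of polynomial size \citep{Valiant84}.

Put $A_S=Y\cup\bigcup_{k\in S}X_k$. We call $Z\seq A$ an {\em $S$-set} if it contains exactly one atom of each block $X_k$ with $k\notin S$. Its {\em base} is the terminal set $Z\setminus A_S$. An $S$-set is {\em clean} if it contains no pattern $\sigma_j(\omega)$ with $j\notin S$.

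\begin{lemma}\label{lem:answers}
Let $Z$ be an $S$-set with base $W$. If $Z$ is clean or $|Z|\leq2n$, then $\st W\in\AS(\cP_{n,m},\st Z)$. If $Z$ is $j$-marked with $j\notin S$, then $\st W\notin\AS(\cP_{n,m},\st Z)$.
\end{lemma}
\begin{proof}
The reduct for $\st W$ is $R=\{\rho_k\mid k\in S\}$, and $\st W\models\Hd(R)$. Let $W\sneq Z'\seq Z$. Then $Z'$ is too large to be terminal. If $Z'$ is not marked, all bodies hold in $\st{Z'}$, and some head of $R$ fails because $Z'$ meets $A_S$. If $Z'$ is $j$-marked, only the body of $\rho_j$ holds, and its head fails because $Z'$ meets $Y$. So $\st{Z'}$ is a model of $R$ exactly if $Z'$ is $j$-marked for some $j\notin S$. Both assertions follow.
\end{proof}

\subsection{Colors}

Let $\cQ$ be any program capturing $\cP_{n,m}$; it may contain temporal operators. By Lemma \ref{lem:M}(a), for $\rho\in\cQ$ the stream $\M_{\st Z}(\Hd(\rho))$ does not depend on $Z$. Let $E_\rho$ be the set of atoms of $A$ that it contains at time point $t$. A {\em color} is a pair $(\rho,e)$ with $\rho\in\cQ$ and $e\in E_\rho$. It {\em $S$-covers} an $S$-set $Z$ with base $W$ if
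\[
e\in A_S\quad\text{and}\quad(\st{Z\cup\{e\}},\st W)\models\Bd(\rho).
\]
In this case it also $S$-covers every $S$-set contained in $Z$.

\begin{lemma}\label{lem:cover}
Let $Z$ be a clean $S$-set with base $W\neq Z$. Then some $\rho\in\cQ$ satisfies $(\st Z,\st W)\models\Bd(\rho)$, $E_\rho\cap Z\neq\emptyset$, and $E_\rho\cap W=\emptyset$. In particular, some color $S$-covers $Z$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:answers}, $\st W\in\ASF(\cQ,\st Z)$, so some $\rho\in\cQ$ advances $\st Z$ towards $\st W$. As $\st W$ is a model of $\cQ$, it satisfies $\Hd(\rho)$. By Lemma \ref{lem:M}(b,c), the stream $\M_{\st Z}(\Hd(\rho))=\M_{\st W}(\Hd(\rho))$ is contained in $\st W$ but not in $\st Z$. This gives the assertions on $E_\rho$, and any $e\in E_\rho\cap Z$ yields the required color.
\end{proof}

The {\em $S$-items} of a seed $\omega=(u,x_1,\ldots,x_n)$ are the sets
\[
\sigma_j(\omega)\quad(j\in S)\qquad\text{and}\qquad\sigma_j(\omega)\setminus\{x_k\}\quad(j\notin S,\ k\in S).
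\]
There are at most $n^2$ of them, and all are $S$-sets with base $W_S(\omega)=\{x_k\mid k\notin S\}$. A color $(\rho,e)$ is {\em complete} for $(S,\omega)$ if it $S$-covers every $S$-item of $\omega$ and $e\notin U(\omega)$.

\begin{lemma}\label{lem:conflict}
If $S\neq S'$, no color is complete for both $(S,\omega)$ and $(S',\omega)$.
\end{lemma}
\begin{proof}
Suppose that $(\rho,e)$ is. Choose $j\in S'\setminus S$, and put $Z=\sigma_j(\omega)\cup\{e\}$ and $W=W_S(\omega)$. Since $e\in A_S\setminus U(\omega)$, the set $Z$ is a $j$-marked $S$-set with base $W$.

We claim that $\rho$ advances $\st Z$ towards $\st W$. Its head fails in $\st Z$ by Lemma \ref{lem:M}(b), because $e\in E_\rho\cap Z$. Let $W\seq Z'\seq Z$. If $x_k\notin Z'$ for some $k\in S$, then $\st{Z'}\models\Bd(\rho)$ because the color $S$-covers $\sigma_j(\omega)\setminus\{x_k\}$. Otherwise $Z'$ contains $x_1,\ldots,x_n$, and in particular $W_{S'}(\omega)$. Then $\st{Z'}\models\Bd(\rho)$ because the color $S'$-covers $\sigma_j(\omega)$. This proves the claim.

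Every $Z'$ with $W\seq Z'\sneq Z$ has at most $2n$ elements, so $\st W\in\ASF(\cQ,\st{Z'})$ by Lemma \ref{lem:answers}. Hence $\st W$ is a model of $\cQ$, and each such $\st{Z'}\neq\st W$ is advanced towards $\st W$ by some rule. With the claim, Proposition \ref{prop:criterion} gives $\st W\in\ASF(\cQ,\st Z)=\AS(\cP_{n,m},\st Z)$. This contradicts Lemma \ref{lem:answers}.
\end{proof}

\subsection{Counting Colors}

To obtain complete colors, we put many items into a single data stream. Call seeds $\omega^1,\ldots,\omega^N$ {\em $S$-separated} if they have the same set $W_S(\omega^i)$ and any two of them differ in their tags and in all coordinates $x_k$ with $k\in S$. The sets $U(\omega^i)\cap A_S$ are then pairwise disjoint. An {\em $S$-bundle} is the union of one $S$-item of each of $N\geq1$ such seeds. It is an $S$-set different from its base.

\begin{lemma}\label{lem:bundle}
Every $S$-bundle is clean.
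\end{lemma}
\begin{proof}
Suppose that it contains $\sigma_j(\omega)$ with $j\notin S$. The atoms of $\sigma_j(\omega)\cap Y$ share one tag, so they come from the item of a single seed $\omega^i$. Their indices show that $\omega=\omega^i$ and that this item is $\sigma_j(\omega)\setminus\{x_k\}$ for some $k\in S$. By separation, no other item contains $x_k$, a contradiction.
\end{proof}

For an integer $d\geq4$, put
\[
N=dn^2(n+d)\qquad\text{and}\qquad m_d=dnN^2.
\]
A {\em $d$-box} is a set of seeds of the form $X'_0\times X'_1\times\ldots\times X'_n$ in which every factor has at least $m_d$ elements.

\begin{lemma}\label{lem:count}
Let $\Omega$ be a $d$-box and $\Gamma$ a set of colors. Suppose that, for every $S$, every $S$-bundle formed from seeds in $\Omega$ is $S$-covered by a color in $\Gamma$. Then $|\Gamma|\geq(1-3/d)\,b$.
\end{lemma}
\begin{proof}
We may assume $|\Gamma|\leq2^n$. Fix $S$, and call $\omega\in\Omega$ {\em bad} if no color in $\Gamma$ is complete for $(S,\omega)$. We show that at most a fraction $3/d$ of the seeds are bad. It suffices to do so among the seeds with a given value $W$ of $W_S(\omega)$.

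Draw $\omega^1,\ldots,\omega^N$ independently and uniformly from these seeds. Then draw, independently and uniformly, one $S$-item of each $\omega^i$. Call $i$ {\em deficient} for a color $\gamma$ if some $S$-item of $\omega^i$ is not $S$-covered by $\gamma$. This depends only on the seeds, not on the drawn items. Consider two events.
\begin{enumerate}
\item The seeds are not $S$-separated. This has probability at most $(h+1)\binom N2/m_d\leq1/d$.
\item Some $\gamma\in\Gamma$ with at least $N/d$ deficient indices $S$-covers all drawn items. Given the seeds, the item drawn at a deficient index is $S$-covered by $\gamma$ with probability at most $1-n^{-2}$. So this event has probability at most
\[
2^n(1-n^{-2})^{N/d}\leq2^n\exp(-n-d)\leq1/d.
\]
\end{enumerate}
Suppose that neither event occurs. The union of the drawn items is then an $S$-bundle, so some $\gamma=(\rho,e)\in\Gamma$ $S$-covers all of them. At most $N/d-1$ indices are deficient for $\gamma$. Moreover, $e\in A_S$ lies in $U(\omega^i)$ for at most one $i$. For all remaining $i$, the color $\gamma$ is complete for $(S,\omega^i)$. Hence at most $N/d$ of the drawn seeds are bad.

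The expected number of bad seeds drawn is therefore at most $N/d+(2/d)N$, which proves the bound $3/d$.

As this holds for every $S$, some $\omega\in\Omega$ has a complete color in $\Gamma$ for at least $(1-3/d)\,b$ sets $S$. These colors are distinct by Lemma \ref{lem:conflict}.
\end{proof}

To pass from colors to rules without loss, we use the product Ramsey theorem \citep{Graham90} in the following form. For all $k,r,l$ there is an $m$ such that every map from a product of $k$ sets of size $m$ to a set of size $r$ is constant on a product of $k$ subsets of size $l$.

\begin{theorem}\label{thm:lower}
For every $n\geq2$ there are programs $\cP_n$ and $\cP'_n$, each with $n$ rules and without temporal operators, such that:
\begin{enumerate}
\item[(a)] $\cP_n$ has size polynomial in $n$, and every program capturing it has $\Omega(2^n/n^{17})$ rules;
\item[(b)] every program capturing $\cP'_n$ has at least $\midbin$ rules.
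\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $d=6$, $m=m_6=O(n^7)$, and $\cP_n=\cP_{n,m}$, and let $\cQ$ capture $\cP_n$. By Lemmata \ref{lem:cover} and \ref{lem:bundle}, we may apply Lemma \ref{lem:count} to the set of all seeds and the set of all colors. Hence $|\cQ|\cdot|A|\geq b/2$. The assertion follows from $|A|=nm+n^2m^2=O(n^{16})$ and $b\geq2^n/(n+1)$.

(b) Let $d=3\cdot2^n$, let $m$ be given by the product Ramsey theorem for $k=n+1$, $r=2^{2^n(n+n^2)}$, and $l=m_d+1$, and put $\cP'_n=\cP_{n,m}$. Let $\cQ$ capture $\cP'_n$, where we may assume $|\cQ|\leq2^n$.

The {\em type} of $e\in A$ is $\{\rho\in\cQ\mid e\in E_\rho\}$. Map each seed $(u,x_1,\ldots,x_n)$ to the tuple of the types of its atoms $x_k$ and $y_{j,u,x_k}$, indexed by $k$ and $(j,k)$. This map is constant on a product $\Omega'$ whose factors have $m_d+1$ elements. Pick $\omega^0=(u^0,x^0_1,\ldots,x^0_n)\in\Omega'$ and put $U^0=U(\omega^0)$. Deleting the coordinates of $\omega^0$ from the factors of $\Omega'$ leaves a $d$-box $\Omega$. For every $\rho$ with $E_\rho\cap U^0\neq\emptyset$, choose one atom $e_\rho$ in this intersection, and let $\Gamma$ consist of the colors $(\rho,e_\rho)$. Then $|\Gamma|\leq|\cQ|$.

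We verify the hypothesis of Lemma \ref{lem:count}. Let $Z$ be an $S$-bundle formed from seeds in $\Omega$, let $W$ be its base, and put $Z^+=Z\cup(U^0\cap A_S)$. This is an $S$-set with base $W$, and it is clean. Indeed, a pattern in $Z^+$ with tag $u^0$ would be a pattern of $\omega^0$, but $x^0_k\notin Z^+$ for $k\notin S$. A pattern in $Z^+$ with another tag belongs to one of the seeds of the bundle, so it is disjoint from $U^0$ and lies in the clean set $Z$.

Let $\rho$ be given by Lemma \ref{lem:cover} for $Z^+$. The set $E_\rho$ meets $Z^+$, and every atom of $Z^+$ has the same type as some atom of $U^0$. So $e_\rho$ is defined. For $k\notin S$, the atom $x^0_k$ has the same type as the atom of $W\cap X_k$, which is not in $E_\rho$. Hence $e_\rho\in U^0\cap A_S\seq Z^+$, and $(\rho,e_\rho)$ $S$-covers $Z$.

Lemma \ref{lem:count} now gives $|\cQ|\geq(1-2^{-n})\,b>b-1$.
\end{proof}

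Let $q(n)$ be the least number such that every program with $n$ rules is captured by a program with at most $q(n)$ rules. Let $q_0(n)$ be the corresponding number when only programs without temporal operators have to be captured. Theorems \ref{thm:main}, \ref{thm:chains}, and \ref{thm:lower}, together with Stirling's formula, give the following.

\begin{corollary}
For $n\geq2$ we have $\midbin\leq q_0(n)\leq q(n)\leq2^n-1$, and
\[
q_0(n)=\midbin+O(1.9^n)\sim\sqrt{\frac{2}{\pi n}}\;2^n.
\]
\end{corollary}

\begin{remark}
The lower bounds use only data streams concentrated at $t$, which are just sets of facts. Conjunctions of atoms in heads can be split without changing either semantics, and for atomic heads and Boolean bodies $\Phi$ is the operator defining the PSP semantics (cf.\ \citealp[Definition 7]{Alviano13}). So Theorem \ref{thm:lower}(a) also applies to propositional programs: there is no polynomial-size translation from the FLP to the PSP semantics that preserves the answer sets exactly under all additions of facts. These data streams are nonempty at $t$, so by Theorem \ref{thm:aux} the blow-up disappears once auxiliary atoms may be projected away.
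\end{remark}

\section{Conclusion}

We have shown that the Fitting operator derives all answer streams of a program, and no other streams, once rules that are redundant under the FLP semantics have been added. The number of these rules depends only on the number of original rules, not on the alphabet, the windows, or the data. Without auxiliary atoms, exponentially many rules are unavoidable, and for programs without temporal operators we have determined the worst-case number asymptotically.

For general stream programs, a factor of order $\sqrt n$ remains between our bounds on $q(n)$. The proof of Theorem \ref{thm:chains} does not carry over directly, because heads containing $\Box$ are not monotone under dynamic intervals and their effect cannot be expressed by a substitution. We also leave open whether the hypothesis $D_t\neq\emptyset$ can be avoided in a linear translation with auxiliary atoms.

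\begin{thebibliography}{99}

\bibitem[Alviano and Faber(2013)]{Alviano13}
Alviano, M., Faber, W., 2013. Properties of answer set programming with convex generalized atoms. arXiv:1312.6096.

\bibitem[Alviano and Faber(2014)]{Alviano14}
Alviano, M., Faber, W., 2014. Semantics and compilation of answer set programming with generalized atoms. arXiv:1405.1287.

\bibitem[Anti\'c(2020)]{Antic20}
Anti\'c, C., 2020. Fixed point semantics for stream reasoning. Artificial Intelligence 288, 103370. Numbering as in arXiv:2005.08384.

\bibitem[Beck et~al.(2018)]{Beck18}
Beck, H., Dao-Tran, M., Eiter, T., 2018. LARS: A logic-based framework for analytic reasoning over streams. Artificial Intelligence 261, 16--70.

\bibitem[Della Valle et~al.(2009)]{Valle09}
Della Valle, E., Ceri, S., van Harmelen, F., Fensel, D., 2009. It's a streaming world! Reasoning upon rapidly changing information. IEEE Intelligent Systems 24~(6), 83--89.

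\bibitem[Dilworth(1950)]{Dilworth50}
Dilworth, R.~P., 1950. A decomposition theorem for partially ordered sets. Annals of Mathematics 51~(1), 161--166.

\bibitem[Eiter et~al.(2004)]{Eiter04}
Eiter, T., Fink, M., Tompits, H., Woltran, S., 2004. On eliminating disjunctions in stable logic programming. In: Proceedings of KR 2004.

\bibitem[Faber et~al.(2011)]{Faber11}
Faber, W., Pfeifer, G., Leone, N., 2011. Semantics and complexity of recursive aggregates in answer set programming. Artificial Intelligence 175~(1), 278--298.

\bibitem[Fitting(2002)]{Fitting02}
Fitting, M., 2002. Fixpoint semantics for logic programming: a survey. Theoretical Computer Science 278, 25--51.

\bibitem[Gelfond and Lifschitz(1991)]{Gelfond91}
Gelfond, M., Lifschitz, V., 1991. Classical negation in logic programs and disjunctive databases. New Generation Computing 9, 365--385.

\bibitem[Graham et~al.(1990)]{Graham90}
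Graham, R.~L., Rothschild, B.~L., Spencer, J.~H., 1990. Ramsey Theory, 2nd Edition. Wiley.

\bibitem[Liu et~al.(2010)]{Liu10}
Liu, L., Pontelli, E., Son, T.~C., Truszczy\'nski, M., 2010. Logic programs with abstract constraint atoms: The role of computations. Artificial Intelligence 174~(3--4), 295--315.

\bibitem[Pelov et~al.(2007)]{Pelov07}
Pelov, N., Denecker, M., Bruynooghe, M., 2007. Well-founded and stable semantics of logic programs with aggregates. Theory and Practice of Logic Programming 7~(3), 301--353.

\bibitem[Pollaci(2026)]{Pollaci26}
Pollaci, S., 2026. Fixpoint semantics for DatalogMTL with negation. arXiv:2601.03841.

\bibitem[Shen et~al.(2014)]{Shen14}
Shen, Y.-D., Wang, K., Eiter, T., Fink, M., Redl, C., Krennwallner, T., Deng, J., 2014. FLP answer set semantics without circular justifications for general logic programs. Artificial Intelligence 213, 1--41.

\bibitem[Son and Pontelli(2007)]{SonPontelli07}
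Son, T.~C., Pontelli, E., 2007. A constructive semantic characterization of aggregates in answer set programming. Theory and Practice of Logic Programming 7~(3), 355--375.

\bibitem[Son et~al.(2007)]{Son07}
Son, T.~C., Pontelli, E., Tu, P.~H., 2007. Answer sets for logic programs with arbitrary abstract constraint atoms. Journal of Artificial Intelligence Research 29, 353--389.

\bibitem[Sperner(1928)]{Sperner28}
Sperner, E., 1928. Ein Satz \"uber Untermengen einer endlichen Menge. Mathematische Zeitschrift 27, 544--548.

\bibitem[Valiant(1984)]{Valiant84}
Valiant, L.~G., 1984. Short monotone formulae for the majority function. Journal of Algorithms 5~(3), 363--366.

\bibitem[Van Gelder et~al.(1991)]{vanGelder91}
Van Gelder, A., Ross, K.~A., Schlipf, J.~S., 1991. The well-founded semantics for general logic programs. Journal of the ACM 38~(3), 620--650.

\end{thebibliography}

\end{document}
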